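# The Price of a Norm Bound in Pure Exploration for Kernel Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Camilleri, Katz-Samuels and Jamieson showed that a continuous experimental design can be carried out with a number of measurements that does not depend on the dimension $d$. For best-arm identification with an unconstrained parameter, their method attains the instance-dependent lower bound up to logarithms. In an RKHS one usually knows a bound on the norm of the parameter, and the lower bound is then smaller. We determine how closely this smaller bound can be approached at moderate confidence: the worst-case overhead is $d^{4/3}$, up to logarithmic factors. We construct instances with two target arms, a constant gap and a constant characteristic time on which every algorithm needs $\widetilde\Omega(d^{4/3})$ samples, and we give a matching algorithm for all arm sets. The overhead persists if the radius of the ball in the benchmark is inflated by any factor below $\sqrt2$. For any factor above $\sqrt2$, all dependence on $d$ disappears.

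## 1 Introduction

We study transductive pure exploration in a Hilbert space $\mathcal H$. Fix finite sets $\mathcal X,\mathcal Z\subset\mathcal H$ of measurements and target arms, identified with their feature vectors, and let $d=\dim\operatorname{span}\mathcal X$. At time $t$ the learner chooses $x_t\in\mathcal X$ and observes
$$y_t=\langle x_t,\theta\rangle+\xi_t .$$
At a stopping time $\tau$ the learner outputs a guess for $z_*=\arg\max_{z\in\mathcal Z}\langle z,\theta\rangle$. We assume that $z_*$ is unique and write $\Delta=\min_{z\ne z_*}\langle z_*-z,\theta\rangle$.

**Assumption 1.** The sets $\mathcal X$ and $\mathcal Z$ lie in the unit ball, and the learner knows that $\|\theta\|\le1$.

**Assumption 2.** The $\xi_t$ are independent standard Gaussians.

An algorithm is *$\delta$-correct* if, for every such $\theta$, it stops with a wrong answer with probability at most $\delta$. Only the span of $\mathcal X$, $\mathcal Z$ and $\theta$ matters, so we treat $\mathcal H$ as finite dimensional.

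### 1.1 Optimal designs and the norm constraint

For a design $\lambda\in\triangle_{\mathcal X}$ let $A(\lambda)=\sum_x\lambda_xxx^\top$, and write $\|v\|_A^2=v^\top Av$. For $R\ge1$ define
$$\mathrm{Alt}_R(\theta)=\{\theta':\|\theta'\|\le R,\ \langle z-z_*,\theta'\rangle\ge0\text{ for some }z\ne z_*\},$$
$$\rho_R(\theta)=\inf_{\lambda\in\triangle_{\mathcal X}}\ \sup_{\theta'\in\mathrm{Alt}_R(\theta)}\|\theta-\theta'\|_{A(\lambda)}^{-2}.$$
This quantity is nondecreasing in $R$. It is at least $1$ because $0\in\mathrm{Alt}_R(\theta)$. The characteristic time of our problem is $2\rho_1(\theta)$: as $\delta\to0$, the optimal expected sample complexity is asymptotic to $2\rho_1(\theta)\log(1/\delta)$ (Degenne et al., 2020). Without the norm constraint, $\rho_\infty$ takes the place of $\rho_1$ (Soare et al., 2014; Fiez et al., 2019).

Camilleri et al. (2021) introduced the robust inverse propensity score (RIPS) estimator, which avoids the order $d$ samples needed to round a design. Their elimination algorithm, run without regularization, uses $\widetilde O(\rho_\infty\log(|\mathcal Z|/\delta))$ samples. In an RKHS, $\rho_\infty$ can be enormous or infinite, so they regularize the design. They observe that the resulting bound resembles the norm-constrained lower bound, and that algorithms attaining the latter asymptotically have large additional terms.

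This raises the question of whether their guarantee can be improved to $\widetilde O(\rho_1\log(|\mathcal Z|/\delta))$. A simple example shows that something must be lost. Take $\mathcal X=\mathcal Z=\{e_1,\dots,e_d\}$ and $\theta=e_j$. Measuring only $e_j$ gives $\rho_R\le(1-R/\sqrt2)^{-2}$ for $R<\sqrt2$, yet finding $j$ takes order $d$ samples. One might expect that the loss comes from searching among many targets, or that it never exceeds $d$. We show that neither is true.

### 1.2 Main contributions

- **A superlinear lower bound.** There are instances with $|\mathcal Z|=2$, $\Delta=\Omega(1)$ and $\rho_1=O(1)$ that require $\Omega(d^{4/3}/\log^{1/3}d)$ samples at constant confidence (Theorem 1). Making full use of a norm bound can therefore cost polynomially more than rounding a design.

- **A matching upper bound.** For all $\mathcal X$ and $\mathcal Z$, $\widetilde O(d^{4/3}\rho_1\log(|\mathcal Z|/\delta))$ samples suffice (Theorem 2). On the hard instances the two bounds differ by a factor $O(\log d)$.

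- **The threshold for dimension-free guarantees.** Consider parameters of norm at most $r\le1$. The lower bound continues to hold relative to $\rho_R$ for every $R<\sqrt{1+r^2}$. For every $R>\sqrt{1+r^2}$, a new sampling rule for RIPS uses $\widetilde O(\rho_R\log(|\mathcal Z|/\delta))$ samples, with no dependence on $d$ (Theorem 3).

## 2 A lower bound with two target arms

**Theorem 1.** *Fix $r\in(0,1]$ and $1\le R<\sqrt{1+r^2}$. There are constants $c,C,d_0>0$, depending only on $r$ and $R$, such that for every $d\ge d_0$ there are finite sets $\mathcal X,\mathcal Z$ in the unit ball of $\mathbb R^d$, with $|\mathcal Z|=2$, that have the following property. For every $\frac1{10}$-correct algorithm there is a $\theta$ with*
$$\|\theta\|\le r,\qquad \Delta\ge c,\qquad \rho_1(\theta)\le\rho_R(\theta)\le C,$$
*and*
$$\mathbb P_\theta\Big(\tau\ge c\,\frac{d^{4/3}}{\log^{1/3}d}\Big)\ge\frac12 .$$

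The case $R=1$ is allowed for every $r$. The difficulty therefore does not come from parameters near the boundary of the ball.

*Proof sketch.* The better target depends on a coordinate of $\theta$ that cannot be measured. The learner can bound this coordinate only by showing that other coordinates use up much of the norm budget.

The measurements are proportional to $(a_j,\eta b_j)$ for $j\le2^k$. Here $\eta$ is a small constant, and $a_j,b_j$ are random unit vectors in two orthogonal spaces of dimensions about $d/2$ and $\eta^4d/2$. The parameter is nearly parallel to one $a_j$. A learner who knows $j$ can certify its norm with $O(1)$ samples.

A learner who does not know $j$ gains $O(n/d)$ nats from $n$ samples. While $n\ll dk$, the parameter is thus indistinguishable from a Gaussian vector in the first space. A Gaussian vector of *small* norm in the second space gives every measurement the same marginal law. These two Gaussian models differ only through the off-diagonal entries of two Gram matrices. We show that detecting this difference adaptively takes about $d^{3/2}/\sqrt{k\log d}$ samples. Balancing the two requirements gives $k\approx(d/\log d)^{1/3}$. The full proof is in Appendix A.

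## 3 Algorithms for norm-constrained pure exploration

### 3.1 Matching the lower bound

**Theorem 2.** *There is a $\delta$-correct algorithm that, whenever $\rho=\rho_1(\theta)<\infty$, stops with probability at least $1-\delta$ after*
$$O\Big(d^{4/3}\log^{2/3}(3d)\cdot\rho\,\log(2\rho)\,\log\frac{2|\mathcal Z|\rho}{\delta}\Big)$$
*samples.*

*Proof sketch.* By duality, discarding an arm reduces to certifying a lower bound on the squared norm of an affine image of $\theta$. The affordable linear measurements form a symmetric convex body $K$. Using the $MM^*$ estimate from convex geometry, we split the space into two orthogonal parts.

On the first part, $K$ has Gaussian width at most $\omega$. All linear certificates can be checked there simultaneously, with overhead $d\omega^2$. On the second part, Gaussian vectors have small $K$-norm. There we estimate $\theta$ crudely and then measure it in the direction of that estimate, with additional overhead about $d^{3/2}/\omega$. The choice $\omega\approx d^{1/6}$ gives the result. The algorithm and its analysis are in Appendix B.

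### 3.2 RIPS with an inflated benchmark

Fix $\eta\in(0,1]$, and put $\epsilon=\eta/8$ and $q=1-\eta^2/64$. Algorithm 1 maintains an unnormalized design matrix $B=\sum_xn_xxx^\top$. An *active* arm has not been shown to be suboptimal. A *candidate* is an active arm whose optimality might still be verifiable with budget $T$.

> **Algorithm 1: RIPS with the lowest candidate**
>
> For $T=2,4,8,\dots$, set $B=0$, make all arms active candidates, and repeat:
>
> 1. Let $M=(I+B)^{-1}$. Use RIPS to find $\widehat\theta$ with $|\langle v,\widehat\theta-(I-M)\theta\rangle|\le\epsilon\|v\|_M$ for all $v\in\mathcal Z-\mathcal Z$.
> 2. Remove from both sets every $z$ such that $\langle z'-z,\widehat\theta\rangle>(1+\epsilon)\|z'-z\|_M$ for some $z'\in\mathcal Z$. If one active arm remains, output it.
> 3. Call $\lambda$ a *witness* for $z$ if, with $M'=(I+B+TA(\lambda))^{-1}$,
> $$\langle v,\widehat\theta\rangle+\epsilon\|v\|_M+\|v\|_{M-M'}\ge(1+\eta)\|v\|_{M'}\tag{1}$$
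> for all $v=z-z'$ with $z'$ active. Arms with no witness cease to be candidates. If no candidate remains, move to the next $T$.
> 4. Take the candidate with the **smallest** $\langle z,\widehat\theta\rangle$ and a witness $\lambda$ for it. Set $B\leftarrow q\,(B+TA(\lambda))$.

The lowest candidate is useful because its witness shrinks the circumradius of the entire candidate set.

**Theorem 3.** *Algorithm 1 is $\delta$-correct, with the sample sizes given in Appendix C. Let $R^2=\|\theta\|^2+(1+\eta)^2$, $\rho=\rho_R(\theta)$ and $L=\log(6/(\eta\Delta))$. If $\rho<\infty$, then with probability at least $1-\delta$ it stops after*
$$O\Big(\eta^{-6}\rho\,L\,\log\frac{|\mathcal Z|\rho L}{\eta\delta}\Big)$$
*samples. This holds for any independent, mean-zero noise of variance at most $1$.*

The algorithm does not need to know $\|\theta\|$. Together, Theorems 1 and 3 place the threshold for parameters of norm at most $r$ at $R=\sqrt{1+r^2}$. On the whole unit ball it is $\sqrt2$.

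### 3.3 Comparison to the regularized design bound

The bias term of Camilleri et al. (2021) is at most $\sqrt\gamma\,\|v\|_{(A(\lambda)+\gamma I)^{-1}}$. Suppose that $R>\sqrt2$ and $1/\gamma>R^2\rho_R$. Lemma 7 below then gives a design for which this term is at most a fraction $1/(\sqrt{R^2-1}-1)$ of the gap $\langle v,\theta\rangle$, for every $v=z_*-z$. Their analysis requires the bias to be a small fraction of the gap, which corresponds to a large constant $R$. Our results determine how far that constant can be lowered, and what it costs to go further.

## 4 Related work

**Moderate confidence.** Asymptotic lower bounds can be unattainable at fixed $\delta$ (Simchowitz et al., 2017). The closest earlier result is due to Chen et al. (2017). They show that a factor $\log|\mathcal Z|$ is necessary in combinatorial pure exploration. For $d$ independent arms and a constant number of arbitrary answer sets, they prove a gap of order $d$. Their general upper bound has overhead of order $d^3$. Theorem 1 gives a superlinear gap when the two answer sets are halves of a Euclidean ball, and Theorem 2 shows that its exponent is exact. Wagenmaker and Foster (2023) develop a general non-asymptotic theory of instance optimality for regret.

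**Kernel and constrained linear bandits.** Degenne et al. (2020) attain the norm-constrained characteristic time as $\delta\to0$. Camilleri et al. (2021) and Zhu et al. (2021) give non-asymptotic guarantees in an RKHS, in terms of regularized or truncated designs. Step 1 of Algorithm 1 is the estimator of Camilleri et al. We know of no earlier tight comparison with $\rho_1$ at fixed confidence.

**Estimating functionals.** Norm estimation with measurements from a ball or an ellipsoid appears in Zhang et al. (2025) and Maiti et al. (2026). On the ball, $O(d)$ samples give constant accuracy. The exponent $4/3$ arises because our measurement set is arbitrary. The preprint arXiv:2612.11476 proves superlinear lower bounds for a different functional, the optimal value of a linear bandit.

**Techniques.** Lemma 2 is a soft-covering argument in the spirit of Han and Verdú (1993), made uniform over strategies that know the codebook. Lemma 3 follows the approach of controlling adaptive query algorithms through second derivatives along a Gaussian path (Raz and Tal, 2019; Bansal and Sinha, 2021). Lemma 5 is a direct consequence of results of Figiel and Tomczak-Jaegermann (1979) and Pisier (1989).

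## 5 Conclusion

The dimension-free guarantee of RIPS extends to the norm-constrained lower bound when the benchmark radius is inflated by more than $\sqrt2$. Below that threshold, the worst-case overhead is $\widetilde\Theta(d^{4/3})$.

We have not settled the threshold case itself or the remaining logarithmic factors. Theorem 2 uses Gaussian noise, and we make no claim about its running time. The instances of Theorem 1 are transductive and have $\exp(\widetilde\Theta(d^{1/3}))$ measurements. The overhead when $\mathcal X=\mathcal Z$, or when $|\mathcal X|$ is polynomial in $d$, remains open.

# Appendix

## Outline

Appendices A, B and C prove Theorems 1, 2 and 3. Notation introduced in an appendix is local to it. The letter $C$ denotes an absolute constant whose value may change.

## A The hard instance, Proof of Theorem 1

Choose $0<\eta<r/6$ so small that
$$R^2<(r-6\eta)^2+(1-5\eta)^2.\tag{2}$$
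For a small constant $c_0=c_0(\eta)$ to be fixed later, put
$$m=\lfloor d/2\rfloor-1,\quad m'=\lfloor\eta^4m\rfloor,\quad k=\lceil(d/\log d)^{1/3}\rceil,\quad N=2^k,\quad n=\lfloor c_0dk\rfloor .$$
Throughout, $d$ is large in terms of $\eta$ and $c_0$.

### A.1 Construction

Call unit vectors $a_1,\dots,a_N\in\mathbb R^p$ *spread* if, with $\varepsilon_p=8\sqrt{k/p}$:

1. $|\langle a_i,a_j\rangle|\le\varepsilon_p$ for all $i\ne j$;
2. for every $u\in\mathbb R^p$, fewer than $p$ indices satisfy $|\langle a_i,u\rangle|>\varepsilon_p\|u\|$.

Let $\pi=\mathcal N(0,I_m/m)$.

**Lemma 1.** *There are spread vectors $b_1,\dots,b_N\in\mathbb R^{m'}$ and vectors $g_1,\dots,g_N\in\mathbb R^m$ with the following properties. Each $\|g_j\|$ lies in $[1-\eta,1+\eta]$. The vectors $a_j=g_j/\|g_j\|$ are spread. The uniform measure $\pi_N$ on the $g_j$ satisfies*
$$|\pi_N(f>0)-\pi(f>0)|\le Cm/\sqrt N\tag{3}$$
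*for every polynomial $f$ of degree at most two.*

*Proof.* For $p\in\{m,m'\}$, draw $N$ independent vectors from $\mathcal N(0,I_p/p)$. Since $k=o(p)$, all their norms lie in $[1-\eta,1+\eta]$ with probability $1-o(1)$.

After normalization, a given pair violates property 1 with probability at most $2e^{-32k}$. There are at most $4^k$ pairs.

The matrix formed by $p$ given unnormalized vectors has operator norm above $2+2\sqrt k$ with probability at most $e^{-2kp}$. There are at most $e^{kp}$ such matrices. Hence, with probability $1-o(1)$, any $p$ of the normalized vectors form a matrix of norm at most $8\sqrt k$. This implies property 2.

Finally, the sets $\{f>0\}$ have VC dimension at most $(m+1)^2$. For a class of VC dimension $V$, the expected uniform deviation of the empirical measure is at most $C\sqrt{V/N}$ (Vershynin, 2018, Theorem 8.3.23). So (3) holds with probability at least $1/2$. ∎

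Inside $\mathbb R^d$ take an orthogonal sum $\operatorname{span}(e_0,e_1)\oplus\mathbb R^m\oplus\mathbb R^{m'}$. With $r'=r-2\eta$, define
$$x_j=\tfrac12(a_j+\eta b_j),\qquad \mathcal X=\{e_1,x_1,\dots,x_N\},$$
$$z=(1-4\eta)e_1+\eta e_0,\qquad\mathcal Z=\{0,z\},\qquad\theta_j=\eta e_1+r'g_j .$$
Then $\|\theta_j\|\le\eta+r'(1+\eta)\le r$. Under $\theta_j$ the best arm is $z$, with gap $\eta(1-4\eta)$.

We claim that $\rho_R(\theta_j)\le2\eta^{-4}$. Suppose that $\|\theta'\|\le R$ and that $|\langle x,\theta'-\theta_j\rangle|\le\eta^2$ for both $x=e_1$ and $x=x_j$. Then
$$\frac{\langle x_j,\theta'\rangle}{\|x_j\|}\ge\frac{r'(1-\eta)-2\eta^2}{1+\eta}\ge r-6\eta .$$
Since $x_j\perp e_0$, inequality (2) gives $|\langle e_0,\theta'\rangle|<1-5\eta$. Therefore
$$\langle z,\theta'\rangle>(1-4\eta)(\eta-\eta^2)-\eta(1-5\eta)>0,$$
so $\theta'$ is not an alternative. The uniform design on $\{e_1,x_j\}$ proves the claim.

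We compare the uniform prior on the $\theta_j$ with two Gaussian priors:
$$\theta^+=\eta e_1+r'g,\qquad g\sim\pi,$$
$$\theta^-=\eta e_1-(1-3\eta)e_0+\frac{r'}{\eta}g',\qquad g'\sim\mathcal N(0,I_{m'}/m).$$
We have $\langle z,\theta^-\rangle=-\eta^2<0$. With probability $1-o(1)$ we have $\|g'\|\le2\eta^2$, and then $\|\theta^-\|\le1$.

Put $s^2=r'^2/(4m)\le1/d$. The mean vector $(\langle x_j,\theta\rangle)_{j\le N}$ has law $\mathcal N(0,s^2G_a)$ under $\theta^+$ and $\mathcal N(0,s^2G_b)$ under $\theta^-$. Here $G_a$ and $G_b$ are the Gram matrices of the $a_j$ and the $b_j$.

The arm $e_1$ has mean $\eta$ under all three priors, so we regard its observations as part of the algorithm's random seed. Truncate the algorithm after $n$ pulls, and pad it so that it makes exactly $n$ pulls among the $x_j$. For a fixed seed, its $t$-th such pull is an index $j_t$ determined by $y_1,\dots,y_{t-1}$. Its *transcript* is $y\in\mathbb R^n$. The next two lemmas hold for every such strategy.

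### A.2 The planted prior looks Gaussian

**Lemma 2.** *The transcript laws under a uniformly random $\theta_j$ and under $\theta^+$ are within total variation distance $3c_0+o(1)$.*

*Proof.* Let $L_y(g)$ be the density of the transcript under $\eta e_1+r'g$. For fixed $y$, the function $\log L_y$ is a quadratic polynomial in $g$. Put $p(y)=\int L_y\,d\pi$, $p_N(y)=\int L_y\,d\pi_N$ and $M=N^{1/4}$.

Applying (3) to the level sets of $L_y$ gives
$$p_N(y)\ge\int\min\{L_y,Mp(y)\}\,d\pi_N\ge\int\min\{L_y,Mp(y)\}\,d\pi-\frac{CmM}{\sqrt N}p(y).$$
Integrating $(p-p_N)_+$ over $y$, we obtain
$$\mathrm{TV}\le\mathbb P\big(L_y(g)>Mp(y)\big)+CmN^{-1/4},$$
where $(g,y)$ has its joint law under $\theta^+$. The last term is $o(1)$.

The mean of $\log(L_y(g)/p(y))$ is the mutual information $I(g;y)$. At each time the posterior of $g$ is Gaussian, with covariance at most that of the prior. Each observation therefore contributes at most $\frac12\log(1+s^2)$, and $I(g;y)\le ns^2/2\le c_0k/2$.

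The negative part of $\log(L_y(g)/p(y))$ has mean at most $\mathbb E[p(y)/L_y(g)]=1$. By Markov's inequality,
$$\mathbb P\big(L_y(g)>Mp(y)\big)\le\frac{c_0k/2+1}{(k/4)\log2}\le3c_0+o(1).\qquad∎$$

### A.3 Spread arms look independent

**Lemma 3.** *Let $G$ be the Gram matrix of spread vectors $a_1,\dots,a_N\in\mathbb R^p$, where $2\le p\le n$. The transcript laws under mean vectors $\mu\sim\mathcal N(0,s^2G)$ and $\mu\sim\mathcal N(0,s^2I_N)$ are within total variation distance*
$$Cs^2n\sqrt{\frac{k\log n}{p}} .$$

*Proof.* Let $F=G-I_N$, which has zero diagonal, and write $\varepsilon=\varepsilon_p$. For a set $\mathcal E$ of transcripts put $f(\mu)=\mathbb P_\mu(\mathcal E)$. Define $S^t\in\mathbb R^N$ by
$$S^t_i=\sum_{l\le t}\mathbf 1\{j_l=i\}\,\xi_l,\qquad\xi_l=y_l-\mu_{j_l}.$$
Differentiating the density shows that $f$ is smooth, with bounded first and second derivatives. It also shows that $\partial_i\partial_jf(\mu)=\mathbb E_\mu[\mathbf 1_{\mathcal E}S_i^nS_j^n]$ for $i\ne j$.

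Let $\mu^{(w)}\sim\mathcal N(0,s^2(I_N+wF))$. The Gaussian interpolation formula gives
$$|\mathbb Ef(\mu^{(1)})-\mathbb Ef(\mu^{(0)})|=\frac{s^2}2\Big|\int_0^1\sum_{i\ne j}F_{ij}\,\mathbb E\,\partial_i\partial_jf(\mu^{(w)})\,dw\Big|\le\frac{s^2}2\sup_\mu\mathbb E_\mu|\langle S^n,FS^n\rangle| .$$
Fix $\mu$. Because $F$ has zero diagonal,
$$\langle S^n,FS^n\rangle=2\sum_{t\le n}\xi_t\,(FS^{t-1})_{j_t}.$$
This is a sum of martingale differences, with second moment at most $4n\max_t\mathbb E_\mu\|FS^t\|_\infty^2$. It therefore suffices to prove that
$$\mathbb E_\mu\|FS^t\|_\infty^2\le Cn\varepsilon^2\log n\qquad(t\le n).\tag{4}$$

A union bound over all coordinates would give $k$ in place of $\log n$. We use property 2 to avoid this loss. Let $u_t=\sum_{l\le t}\xi_la_{j_l}$, so that $(FS^t)_i=\langle a_i,u_t\rangle-S_i^t$. Define
$$O_t=\{j_1,\dots,j_t\}\cup\{i:|\langle a_i,u_t\rangle|>\varepsilon\|u_t\|\}.$$
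Then $O_0$ is empty and $|O_t|\le2n$. For $i\notin O_t$ we have $|(FS^t)_i|\le\varepsilon\|u_t\|$.

If $i\in O_t$, let $t_0\le t$ be the first time that $i\in O_{t_0}$, and write
$$(FS^t)_i=(FS^{t_0-1})_i+\xi_{t_0}F_{ij_{t_0}}+\sum_{t_0<l\le t}\xi_lF_{ij_l}.$$
Using property 1 for the middle term, we conclude that
$$\|FS^t\|_\infty\le\varepsilon\max_{l\le n}\|u_l\|+\varepsilon\max_{l\le n}|\xi_l|+\max_{t_0\le t}\ \max_{i\in O_{t_0}}\Big|\sum_{t_0<l\le t}\xi_lF_{ij_l}\Big| .$$
Doob's inequality gives $\mathbb E\max_l\|u_l\|^2\le4n$, and $\mathbb E\max_l\xi_l^2\le n$.

For the last term, fix $t_0$ and $h\le2n$. The $h$-th smallest element of $O_{t_0}$, if it exists, is known at time $t_0$. By property 1 the corresponding sum is sub-Gaussian with variance proxy $n\varepsilon^2$. The last term is thus a maximum of at most $2n^2$ such variables, and its second moment is at most $Cn\varepsilon^2\log n$. This proves (4). ∎

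### A.4 Completing the proof

Apply Lemma 3 to both $G_a$ and $G_b$. Since $k^3\le8d/\log d$, the transcript laws under $\theta^+$ and $\theta^-$ are within distance
$$C\,\frac nd\sqrt{\frac{k\log n}{m'}}\le Cc_0\eta^{-2}.$$
Combine this with Lemma 2 and average over the seed. For small enough $c_0$, the laws under a random $\theta_j$ and under $\theta^-$ are within distance $0.1$.

Let $\mathcal E$ be the event that the algorithm stops within $n$ pulls and outputs $z$. Correctness gives $\mathbb P(\mathcal E)\le0.1+o(1)$ under $\theta^-$. Hence $\mathbb P_{\theta_j}(\mathcal E)\le0.3$ for some $j$. Under this $\theta_j$, the algorithm outputs $0$ with probability at most $0.1$. Therefore $\mathbb P_{\theta_j}(\tau\le n)\le0.4$. ∎

## B The matching algorithm, Proof of Theorem 2

Let $S=\operatorname{span}\mathcal X$, let $\Pi$ be the orthogonal projection onto $S$, and let $W=\operatorname{conv}(\mathcal X\cup-\mathcal X)$. For a symmetric convex body $K\subset S$, write $\|\cdot\|_K$ for its gauge and $h_K$ for its support function. The letter $g$ denotes a standard Gaussian vector in $S$.

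If $w$ is in the range of $A(\lambda)$, then $w=\sum_x\lambda_x\langle x,A(\lambda)^{-1}w\rangle x$, where the inverse is taken on the range. By Cauchy–Schwarz,
$$\|w\|_W\le\|w\|_{A(\lambda)^{-1}}.\tag{5}$$

There is a design supported on $O(d\log(3d))$ points whose matrix $A_0$ is invertible on $S$ and satisfies $\|x\|^2_{A_0^{-1}}\le2d$ for all $x\in W$ (Todd, 2016). We use two sampling operations.

- With $n+O(d\log(3d))$ pulls we can observe $\Pi\theta+(nA_0)^{-1/2}g$. Round this design upward, use least squares, and add independent Gaussian noise to make the covariance exact.
- For $w\in S$, with $n+d$ pulls we can observe $\langle w,\theta\rangle$ plus centered Gaussian noise of variance at most $\|w\|_W^2/n$. Write $w$ as a combination of at most $d$ arms whose coefficients have $\ell_1$-norm $\|w\|_W$. Allocate pulls in proportion to their absolute values, rounding upward (Elfving, 1952).

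### B.1 Certificates

For an integer $T\ge2$ define
$$J_T=\Big\{\frac{8\sqrt T}{i}\cdot\frac{z-z'}{\|z-z'\|}:\ z\ne z'\in\mathcal Z,\ i=1,\dots,8T\Big\}.$$

**Lemma 4.** *If $T>\rho_1(\theta)$ and $z\ne z_*$, there are a positive multiple $c\in J_T$ of $z_*-z$ and a vector $p\in S$ such that $1\le\|p\|_W\le4\sqrt T$ and*
$$2\langle p,\theta+c\rangle-\|p\|^2\ge1+\|c\|^2+\|p\|_W/\sqrt T.\tag{6}$$

*Proof.* Let $v=(z_*-z)/\|z_*-z\|$. Choose $A=A(\lambda)$ with $\|\theta-\theta'\|_A>T^{-1/2}$ on $\mathrm{Alt}_1(\theta)$. By compactness, for large enough $L$ and all $\|\theta'\|\le1$,
$$\langle v,\theta'\rangle+L\big(\|\theta-\theta'\|_A-T^{-1/2}\big)_+\ge0 .$$
The left side is the maximum of
$$\langle v,\theta'\rangle+\langle u,\theta-\theta'\rangle-\|u\|_{A^{-1}}/\sqrt T$$
over $u\in\operatorname{range}A$ with $\|u\|_{A^{-1}}\le L$. This expression is concave in $u$ and linear in $\theta'$. The minimax theorem and (5) give $u\in S$ with
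$$\langle u,\theta\rangle-\|v-u\|\ge\nu:=\|u\|_W/\sqrt T .$$

It follows that $\|u\|\ge\|v-u\|$, so $\|u\|_W\ge\|u\|\ge1/2$. Also $\nu\le\langle v,\theta\rangle\le1$. Choose an integer multiple $s$ of $1/(8\sqrt T)$ with
$$\|v-u\|+\nu/4\le s\le\|v-u\|+\nu/2 .$$
Then $\nu/4\le s\le\|u\|_W\le\sqrt T$, and
$$\langle u,\theta\rangle-\frac{\|v-u\|^2+s^2}{2s}\ge\langle u,\theta\rangle-s\ge\nu/2 .$$
Multiply by $2/s$ and take $c=v/s$ and $p=u/s$. ∎

### B.2 Splitting a convex body

We use the $MM^*$ estimate (Figiel and Tomczak-Jaegermann, 1979; Pisier, 1989, Chapters 2–3). It states that for every symmetric convex body $K$ in a $d$-dimensional Euclidean space there is a positive definite $U$ with
$$\mathbb E\|Ug\|_K\cdot\mathbb E\,h_K(U^{-1}g)\le Cd\log(3d).$$
We also use that the expectation of a convex function of a centered Gaussian vector is monotone in its covariance.

**Lemma 5.** *For every $\omega>0$ there are complementary orthogonal projections $Q$ and $\Gamma$ such that*
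$$\mathbb E\,h_K(\Gamma g)\le\omega,\qquad\mathbb E\|Qg\|_K\le\frac{Cd\log(3d)}{\omega},\qquad\max_{k\in K}\|\Gamma k\|\le2\omega .$$

*Proof.* Rescale $U$ so that $\mathbb Eh_K(U^{-1}g)=\omega$. Let $Q$ project onto the eigenspaces of $U$ with eigenvalue at least $1$. Then $Q\preceq U^2$ and $\Gamma\preceq U^{-2}$, which gives the first two bounds. The third follows from $\sqrt{2/\pi}\,\|\Gamma k\|=\mathbb E|\langle k,\Gamma g\rangle|\le\omega$. ∎

### B.3 Testing all certificates at one scale

**Lemma 6.** *Fix $T$, $b>0$ and $\delta'\in(0,1)$. Put $\omega=(\sqrt d\log(3d))^{1/3}$ and $\ell=\log(8|J_T|^2/\delta')$. There is a procedure that uses $O(d\omega^2T\ell)$ pulls and accepts a subset of $J_T$. With probability at least $1-\delta'$:*

*(a) every accepted $c$ satisfies $\langle c,\theta\rangle>0$;*

*(b) every $c$ that satisfies (6) for some $p$ with $b/2<\|p\|_W\le b$ is accepted.*

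*Proof.* **Change of coordinates.** Let $\alpha=b/\sqrt T$ and $\gamma=\alpha/(8db^2)$. On $S$ define
$$P=I+\gamma A_0^{-1},\qquad D=(\gamma P^{-1}A_0^{-1})^{1/2}\preceq I,\qquad K=b\,\alpha^{-1/2}P^{1/2}W,$$
$$\zeta_c=\alpha^{-1/2}P^{-1/2}\Pi(\theta+c),\qquad q_c=(1+\|c\|^2)/\alpha .$$
The differences $\zeta_c-\zeta_{c'}$ are known to the learner. Since $\|\theta\|\le1$ and $P\succeq I$,
$$\langle c,\theta\rangle\le0\ \Longrightarrow\ \|\zeta_c\|^2\le q_c.\tag{7}$$
In the situation of (b), we have $\gamma\|p\|^2_{A_0^{-1}}\le\alpha/4$ and $\|p\|_W/\sqrt T\ge\alpha/2$. Thus $k=\alpha^{-1/2}P^{1/2}p$ belongs to $K$ and satisfies
$$2\langle k,\zeta_c\rangle-\|k\|^2\ge q_c+\tfrac14.\tag{8}$$

For $\psi=b\alpha^{-1/2}P^{1/2}w$, direct calculation gives
$$\|\psi\|_K=\|w\|_W,\qquad\|D\psi\|^2=\frac{\|w\|^2_{A_0^{-1}}}{8d},\qquad\langle\psi,\zeta_c\rangle=\sqrt T\langle w,\theta+c\rangle .$$
In particular, $\|\psi\|_K\le\sqrt{8d}\,\|D\psi\|$ for all $\psi$, and $\|Dk\|\le1/2$ for $k\in K$.

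With $n=8dTt^2$, the two sampling operations take the following form.

- **Estimate$(t)$** returns $\zeta_c+Dg/t$ for all $c$, with a common $g$.
- **Measure$(\psi,t)$** returns $\langle\psi,\zeta_c\rangle$ plus centered Gaussian noise of standard deviation at most $\|\psi\|_K/(\sqrt{8d}\,t)$.

**The procedure.** Take $Q,\Gamma$ from Lemma 5, and let $t=C_1\omega$ for a large absolute constant $C_1$.

1. Call Estimate$(t\sqrt\ell)$ to get the vectors $\widehat\zeta_c$. Let $o\in J_T$ minimize $\|DQ\widehat\zeta_o\|$.
2. Repeat the following $128\lceil\ell\rceil$ times. Call Estimate$(t)$ to get a fresh estimate $\zeta'_o$, and then call Measure$(Q\zeta'_o,t)$ to estimate $\langle Q\zeta_o',\zeta_o\rangle$. Let $Y_*$ be the $16\lceil\ell\rceil$-th smallest result.
3. Accept $c$ if $G_c>q_c$, where
$$G_c=Y_*+\|Q\widehat\zeta_c\|^2-\|Q\widehat\zeta_o\|^2-\frac{3\|DQ(\zeta_c-\zeta_o)\|}{t}+\max_{k\in K}\big(2\langle\Gamma k,\widehat\zeta_c\rangle-\|\Gamma k\|^2\big)-\frac1{20}.$$

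Since $\log(3d)=O(\omega^2)$, the total cost, including rounding, is $O(d\omega^2T\ell)$.

**Analysis of step 1.** The function $h_K(\Gamma Dg)$ is $2\omega$-Lipschitz in $g$. Its mean is at most $\omega$, because $\Gamma D^2\Gamma\preceq\Gamma$. By Gaussian tail bounds, the following hold outside an event of probability $(4|J_T|^2+1)e^{-\ell}$. First, $h_K(\Gamma Dg)\le4\omega\sqrt\ell$. Second, every $w=DQ(\zeta_c-\zeta_{c'})$ satisfies
$$|\langle w,g\rangle|\le\sqrt{2\ell}\,\|w\|,\qquad|\langle w,DQDg\rangle|\le\sqrt{2\ell}\,\|w\| .$$

Put $e_c=\|DQ\zeta_c\|$. These bounds have three consequences.

- The minimality of $o$ gives $e_o^2-e_c^2\le3(e_o+e_c)/t$. Hence $e_o\le e_c+1$ for all $c$.
- The difference $\|Q\widehat\zeta_c\|^2-\|Q\widehat\zeta_o\|^2$ is within $3\|DQ(\zeta_c-\zeta_o)\|/t$ of its noiseless value.
- The maximum in $G_c$ is within $8/C_1\le1/20$ of its noiseless value.

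**Analysis of step 2.** Condition on step 1. Each result has the form
$$Y=\|Q\zeta_o\|^2+\langle DQ\zeta_o,g'\rangle/t+\xi,$$
where $g'$ is standard Gaussian and $\xi$ is centered Gaussian given $g'$. Thus $\mathbb P(Y\le\|Q\zeta_o\|^2)\ge1/4$. By Lemma 5 and $QD^2Q\preceq Q$,
$$\mathbb E\big|Y-\|Q\zeta_o\|^2\big|\le\frac{e_o}t+\frac{\|Q\zeta_o\|_K+\mathbb E\|QDg'\|_K/t}{\sqrt{8d}\,t}\le\frac{2e_o}t+\frac{C\sqrt d\log(3d)}{\omega t^2}.$$
By the choice of $\omega$, the right side equals $\beta:=2e_o/t+C/C_1^2$. Hence $\mathbb P(Y<\|Q\zeta_o\|^2-16\beta)\le1/16$. By Hoeffding's inequality, with probability at least $1-2e^{-\ell}$,
$$\|Q\zeta_o\|^2-16\beta\le Y_*\le\|Q\zeta_o\|^2 .$$
The failure probabilities of the two steps sum to at most $\delta'$.

**Conclusion.** On the good event,
$$G_c\le\|Q\zeta_c\|^2+\max_{k\in K}\big(2\langle\Gamma k,\zeta_c\rangle-\|\Gamma k\|^2\big)\le\|\zeta_c\|^2 .$$
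Together with (7), this proves (a).

For (b), take $k$ as in (8) and let $a=\|Q(\zeta_c-k)\|$. Then
$$\|Q\zeta_c\|^2+2\langle\Gamma k,\zeta_c\rangle-\|\Gamma k\|^2=2\langle k,\zeta_c\rangle-\|k\|^2+a^2\ge q_c+\tfrac14+a^2 .$$
Moreover $e_c\le a+\|Dk\|+\|\Gamma k\|\le a+\frac12+2\omega$, so both $e_c$ and $e_o$ are at most $a+4\omega$. Therefore
$$G_c-q_c\ge\frac14+a^2-16\beta-\frac{6(e_c+e_o)}t-\frac1{10}\ge\frac3{20}+a^2-\frac{44(a+4)}{C_1}-\frac{16C}{C_1^2}.$$
For large enough $C_1$ this is positive for all $a\ge0$. ∎

### B.4 Completing the proof

For $T=2,4,8,\dots$ and each power of two $b\in[1,8\sqrt T)$, run Lemma 6 with $\delta'=\delta/(4T^2)$. Discard $z'$ whenever a positive multiple of some $z-z'$ is accepted. Stop when one arm remains.

The failure probabilities sum to at most $\delta$. On the good event, part (a) shows that $z_*$ is never discarded. Lemma 4 and part (b) show that all other arms are discarded by the first $T>\rho_1(\theta)$, and this $T$ is at most $2\rho_1(\theta)$.

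Each $T$ involves $O(\log(2T))$ values of $b$, and $\ell=O(\log(|\mathcal Z|T/\delta))$. Summing the costs, with $d\omega^2=d^{4/3}\log^{2/3}(3d)$, proves the theorem. ∎

## C The dimension-free algorithm, Proof of Theorem 3

**Implementing step 1.** If $B=0$, take $\widehat\theta=0$. Otherwise let $w=\sum_xn_x$, and note that $1\le w\le64T/\eta^2$. Draw $x$ with probability $n_x/w$ and observe $y$. The variable $w\langle v,Mx\rangle y$ has mean $\langle v,(I-M)\theta\rangle$. Its second moment is at most $2w\,v^\top MBMv\le2w\|v\|_M^2$.

As in Camilleri et al. (2021), apply median-of-means for each nonzero $v\in\mathcal Z-\mathcal Z$. Then choose $\widehat\theta$ to minimize the largest discrepancy from these estimates, normalized by $\|v\|_M$. This at most doubles the error, because $(I-M)\theta$ is a feasible choice. Thus $O(w\epsilon^{-2}\log(|\mathcal Z|/\delta'))$ samples implement step 1 with failure probability $\delta'$.

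In round $i$ of the run with budget $T$, take $\delta'=\delta/(2Ti^2)$. From now on we work on the event, of probability at least $1-\delta$, that all these estimates succeed. Since $|\langle v,M\theta\rangle|\le\|v\|_M$,
$$|\langle v,\widehat\theta-\theta\rangle|\le(1+\epsilon)\|v\|_M\qquad(v\in\mathcal Z-\mathcal Z).\tag{9}$$
Hence $z_*$ always stays active, and the algorithm is $\delta$-correct.

**Lemma 7.** *Let $R\ge1$ and $T>R^2\rho_R(\theta)$. There is a design $\lambda_*$ such that, for every $B\succeq0$ and every $v=z_*-z$, the matrix $M'=(I+B+TA(\lambda_*))^{-1}$ satisfies*
$$\langle v,(I-M')\theta\rangle\ge\sqrt{R^2-\|\theta\|^2}\;\|v\|_{M'} .$$

*Proof.* Choose $\lambda_*$ with $T\|\theta-\theta'\|^2_{A(\lambda_*)}>R^2$ on $\mathrm{Alt}_R(\theta)$. Then the ellipsoid
$$\{\theta':\|\theta'\|^2+\|\theta'-\theta\|^2_{B+TA(\lambda_*)}\le R^2\}$$
contains no alternative, so $\langle v,\cdot\rangle\ge0$ on it. Completing the square shows that this ellipsoid is
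$$\{\theta':\|\theta'-(I-M')\theta\|^2_{M'^{-1}}\le R^2-\|\theta\|^2_{I-M'}\}.$$
Minimize $\langle v,\cdot\rangle$ over it. ∎

Since $\langle v,(M-M')\theta\rangle\le\|v\|_{M-M'}$, the left side of (1) is at least $\langle v,(I-M')\theta\rangle$. In Theorem 3 we have $R^2\le5$. So whenever $T>5\rho$, the design $\lambda_*$ is a witness for $z_*$ in every round, and the candidate set never becomes empty.

It remains to bound the number of rounds. For a finite set $\mathcal C$ let $\operatorname{rad}_M(\mathcal C)=\min_c\max_{z\in\mathcal C}\|z-c\|_M$.

**Lemma 8.** *In step 4, let $\mathcal C$ be the candidate set, $z$ the chosen candidate, and $M'$ the matrix of its witness. Then*

*(a) $\operatorname{rad}_{M'}(\mathcal C)\le q\operatorname{rad}_M(\mathcal C)$;*

*(b) $\|z-z'\|_{M'}\le q\|z-z'\|_M$ for every active $z'$.*

*Proof.* For $v=z-z'$ write $D=\|v\|_M$, $D'=\|v\|_{M'}$ and $S=\|v\|_{M-M'}$. Then $D^2=D'^2+S^2$.

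(a) If $z'\in\mathcal C$, then $\langle v,\widehat\theta\rangle\le0$. By (1) and $D\le D'+S$,
$$S\ge\frac{1+\eta-\epsilon}{1+\epsilon}D'\ge(1+\eta/2)D' .$$
With $\alpha=\eta/2$, this implies $D'^2\le(1-\alpha)S^2$.

The claim is trivial for a single candidate. Otherwise normalize so that $\operatorname{rad}_M(\mathcal C)=1$, with center $c$. Put $s=\|z'-c\|_{M-M'}$. Then $\|z'-c\|^2_{M'}\le1-s^2$ and $S\le1+s$. For $t=\alpha/4$, convexity gives
$$\begin{aligned}\|z'-(1-t)c-tz\|^2_{M'}&\le(1-t)(1-s^2)+t(1-\alpha)(1+s)^2\\&\le1-t\alpha+2ts-s^2/2\\&\le1-\alpha^2/8\le q^2 .\end{aligned}$$
The new center $(1-t)c+tz$ does not depend on $z'$, so (a) follows.

(b) Since $z'$ survived step 2, we have $\langle v,\widehat\theta\rangle\le(1+\epsilon)D$. So (1) gives
$$(1+\eta/4)D+S\ge(1+\eta)D' .$$
Suppose that $D'^2>(1-\eta^2/16)D^2$. Then $S<\eta D/4$ and $D'>(1-\eta/16)D$. The left side would be below $(1+\eta/2)D$ and the right side above $(1+7\eta/8)D$, a contradiction. Hence $D'^2\le(1-\eta^2/16)D^2\le q^2D^2$. ∎

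Fix any $T$, and use the subscript $i$ for quantities at step 4 of round $i$. Let $r_i=\operatorname{rad}_{M_i}(\mathcal C_i)$, and let $f_i$ be the largest $M_i$-distance from $z_i$ to an active arm.

The update gives $M_{i+1}\preceq M_i'/q$. Both $z_i$ and $z_{i+1}$ belong to $\mathcal C_i$. Lemma 8 therefore yields
$$r_{i+1}\le\sqrt q\,r_i,\qquad f_{i+1}\le\sqrt q\,(f_i+2r_i).$$
Since $r_1\le1$ and $f_1\le2$, we get $f_i\le2i\,q^{(i-1)/2}$.

If step 4 is reached, some $z\ne z_*$ is active. By (9) and the rule in step 2,
$$\Delta\le2(1+\epsilon)\|z_*-z\|_{M_i}\le5f_i .$$
Thus every run ends within $O(\eta^{-2}L)$ rounds.

The first $T>5\rho$ satisfies $T\le10\rho$. If the algorithm reaches this run, it cannot exhaust its candidates, so it outputs $z_*$. Round $i$ of a run with budget $T$ costs $O(\eta^{-4}T\log(|\mathcal Z|Ti/\delta))$ samples. Summing over $i$ and $T$ completes the proof. ∎
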